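# Span-Efficient Reverse AD for Fork-Join Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smeding and Vákár proved that an optimised form of CHAD differentiates first-order functional programs with a constant-factor overhead in sequential time, and left the parallel analysis open. We show that reverse-mode automatic differentiation (AD) can preserve work and span together. We treat a call-by-value language with higher-order functions, recursion and arrays in the binary fork-join cost model, where a parallel loop of length $n$ costs $\Theta(\log n)$ span.

For a scalar-valued run of work $W$ and span $S$, we compute the gradient by deterministic, race-free code of work $O(W)$ and span $O(S)$, plus three calls to a routine that groups $O(W)$ integer keys. With a known randomised grouping routine, which uses test-and-set, the total is $O(W)$ expected work and $O(S)$ span with high probability. The best earlier span bound that we know of, without unit-cost atomic addition of reals, is $O(S\log W)$. Our constants do not depend on the program. The algorithm works on a recorded trace, and pays for each large accumulation by differentiating a short prefix of the trace in *forward* mode.

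## 1 Introduction

Reverse AD computes the gradient of a program for a constant multiple of the cost of running it [3, 12]. A parallel program has two costs. Its *work* is the number of steps it performs, and its *span* is the length of its longest chain of dependent steps. A gradient that keeps the parallelism of the program has to preserve both.

We start from the main theorem of *Efficient CHAD* [16]. For a first-order term $t$ with $n$ free variables and an incoming cotangent $d$, it bounds the sequential cost of the transposed derivative by

$$O\big(\mathrm{cost}(t)+n+\mathrm{size}(d)\big),\tag{1}$$

uniformly in $t$. That paper also treats arrays and function types, outside its formal theorem. It suggests running the accumulations in parallel with locks or atomic updates, but gives no span bound.

The difficulty is that concurrent reads in a program become concurrent additions in its derivative. If any number of threads may add to one real at unit cost, the difficulty is assumed away. If the additions are organised as ordinary sums, each sum can cost logarithmic span. PARAD [8] takes the second route and obtains span $O(S\log W)$. We remove this factor.

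Our contributions are:

- a decomposition of a fork-join trace into *regions*, each of which is small compared with the accumulation it is responsible for (Sections 4.1 and 4.2);
- a deterministic, race-free reverse pass that uses forward mode inside each region (Section 4.3);
- a proof that this pass has constant overhead in both work and span, and that it can be prepared within the same bounds apart from three groupings of integer keys (Section 5);
- end-to-end bounds for several implementations of grouping, including $O(W)$ expected work and $O(S)$ span with high probability when randomness and test-and-set are available (Section 6).

Run sequentially, the algorithm meets (1) deterministically. Unlike CHAD, it interprets a trace, and our proofs are not mechanised.

## 2 Basic Reverse AD on Fork-Join Traces

**The Machine.** We use the binary fork-join model [4]. Threads share a random-access memory, and $p\parallel q$ forks two threads and waits for both. A cell holds a real or a word of logarithmic length. Exact real arithmetic, standard word operations (including shifts and integer logarithms), and allocation of an uninitialised block take one step each.

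Code is *race-free* if logically parallel instructions access the same cell only when both read it. We call code *plain* if it is deterministic, race-free and uses no atomic instruction. Parallel loops, sums and prefix sums over $n$ items have plain implementations with $O(1+n)$ work and $O(\log(2+n))$ span.

**The Source Language.** The first two lines below are the first-order language of [16]:

$$
\begin{aligned}
t,s,s' ::={}& x\mid \mathbf{let}\ x=t\ \mathbf{in}\ s\mid\langle\rangle\mid\langle t,s\rangle\mid\mathbf{fst}\ t\mid\mathbf{snd}\ t\mid\mathbf{inl}\ t\mid\mathbf{inr}\ t\\
\mid{}&\mathbf{case}\ t\ \mathbf{of}\ \{\mathbf{inl}\ x\to s\mid\mathbf{inr}\ y\to s'\}\mid \text{real literals}\mid\mathsf{sign}\ t\mid\mathsf{op}(t_1,\dots,t_m)\\
\mid{}&\mathbf{rec}\ f\,x.\,t\mid t\ s\mid\mathrm{build}\ t\ s\mid t\,!\,s\mid\mathrm{length}\ t\mid\mathrm{fold}\ t\ s.
\end{aligned}
$$

We also allow recursive types, and word-sized integers with their usual operations. Each $\mathsf{op}$ is differentiable on an open domain, and its value and $m$ partial derivatives can be computed in $O(m)$ steps. The test $\mathsf{sign}$ is undefined at $0$. We consider only runs that terminate without error.

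**Cost Model.** Evaluation is call-by-value. Every construct has local cost $1$, except that creating a function costs $1$ plus its number of free variables. The work and span of a construct are its local cost plus those of its subevaluations, including the function body in an application. The exception is a pair, whose components run in parallel: their works add, and we take the maximum of their spans.

The operation $\mathrm{build}\ n\ f$ tabulates $f$, and $\mathrm{fold}\ f\ a$ reduces a non-empty array. Both proceed by recursive halving, with the halves in parallel. On the first-order language, our work is the cost used in [16].

**Inputs and Outputs.** The inputs and the result contain no functions. The input occupies $N$ cells, and each input scalar is named by its own address.

As in [16], an incoming cotangent $d$ is a sparse tree. It follows the shape of the result, any subtree may be replaced by zero, and at an array it holds a binary tree of index–cotangent pairs. Write $|d|$ for its size and $h(d)$ for its height. For a run of work $W$ and span $S$, put

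$$M=W+|d|,\qquad D=S+h(d).$$

For the gradient of a scalar result, these are $W+O(1)$ and $S+O(1)$.

We must compute $J^{\top}d$, where $J$ is the Jacobian at the given input. We return it as an array of address–derivative pairs with distinct addresses. Omitted entries are zero.

**Traces.** A *trace* $T$ is an ordered binary tree whose internal nodes are *series* nodes $a;b$ or *parallel* nodes $a\parallel b$. We say that $y$ is *under* $x$ if it lies in the subtree of $x$, allowing $y=x$. For leaves, $u\prec v$ means that some series node $a;b$ has $u$ under $a$ and $v$ under $b$.

Every leaf $v$ has a real *seed* $g_v$ and at most two *edges* $e=(u,v)$, each with a real weight $\lambda_e$. The *source* $u$ is either an input or a leaf with $u\prec v$. The *adjoints* are defined, from right to left, by

$$\bar u=g_u+\sum_{e=(u,v)}\lambda_e\,\bar v,\tag{2}$$

where $g_u=0$ for inputs. Write $|T|$ for the number of nodes, and define the *length* of a trace by

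$$\ell(\text{leaf})=1,\qquad \ell(a;b)=1+\ell(a)+\ell(b),\qquad \ell(a\parallel b)=1+\max(\ell(a),\ell(b)).$$

The *shape* of a trace is its tree together with the endpoints of its edges. Series-parallel tapes of this kind are used in [8], and recording one is routine.

**Lemma 2.1.** *Plain code with work $O(M)$ and span $O(D)$ evaluates the program and records a trace with $|T|=\Theta(M)$ and $\ell(T)=O(D)$, whose input adjoints are $J^\top d$.*

*Proof.* Follow the program by a parallel recursion over $d$ that computes the inner product of $d$ with the result. The scalars of $d$ are treated as constants. This adds $\Theta(|d|)$ work and $O(1+h(d))$ span.

Evaluate using flat closures and one frame per call, with a slot for each binder in the body. A slot is written at most once per call, so variable access is race-free and takes constant time.

Each evaluation returns a trace beside its value. A unit of local cost contributes a leaf without edges. Sequential parts are joined by series nodes, and parallel parts by parallel nodes.

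Each scalar carries its origin, which is a leaf or an input address. An input scalar receives its origin when it is read, so no pass over the input is needed. A literal uses its own leaf. A primitive whose arguments have origins $u_1,\dots,u_m$ appends leaves $v_1,\dots,v_m$ in series. The leaf $v_i$ has an edge of weight $\partial_i\mathsf{op}$ from $u_i$ and, for $i>1$, an edge of weight $1$ from $v_{i-1}$. The result has origin $v_m$. At the very end, append a leaf with seed $1$ and an edge of weight $1$ from the origin of the inner product. All other seeds are zero.

Parallel branches do not communicate, so every edge between leaves respects $\prec$. Charge each joining node and each $v_i$ to the local cost of the step or subevaluation that it accompanies. Induction on the evaluation then gives the bounds on work, span, size and length.

The run is finite, primitives are continuous on open domains, and no sign test sees zero. Hence all sufficiently close inputs with the same discrete part follow the same run. Equation (2) is then the chain rule for the inner product. ∎

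## 3 Key Ideas

**The Parallel Criterion.** We ask for work $O(M)$ and span $O(D)$, with constants independent of the program and its input. It is observed in [16] that this is impossible if replicating a scalar $n$ times has constant span, because the derivative is an $n$-ary sum. With binary forks, replication already has logarithmic span, so this obstacle disappears.

One discrete subproblem needs separate treatment. To *group* an array of records (also called semisorting) is to rearrange it so that equal keys are contiguous.

**Theorem 3.1.** *There are a constant $c$ and an algorithm with the following property. For every program, input and cotangent $d$ as in Section 2, the algorithm computes the result and $J^\top d$ using*

1. *plain code of work at most $cM$ and span at most $cD$, and*
2. *three groupings of at most $cM$ records each, whose keys consist of at most three integers below $N+cM$.*

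*The groupings are used only to build a plan that depends on the shape of the trace.*

**Corollary 3.2.** *With binary forks, random bits and test-and-set, the result and $J^\top d$ can be computed in $O(M)$ expected work and in $O(D)$ span with high probability in $M$.*

Here *with high probability* means with probability at least $1-M^{-k}$ for any fixed $k$, on which the constant may depend. No atomic instruction is ever applied to a real.

**Where Span Is Lost.** The obvious reverse pass mirrors the trace and evaluates (2) by a balanced sum on reaching each leaf. Consider a complete fork tree of height $h$, in which each task computes a scalar from its parent's scalar before it forks. Let each of the $2^h$ bottom tasks use the scalar of one ancestor, cycling through the $h$ heights.

This program has span $O(h)$. A scalar at height $j$ receives about $2^j/h$ contributions, and the sums along a branch run one after another. The obvious reverse pass therefore has span $\Theta(h^2)$.

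**Trading Work for Span.** Accumulating $K$ contributions takes $O(\log K)$ span. It also takes $\Theta(K)$ work, so we may spend another $O(K)$ work on making up the delay.

Because forks are binary, the first $r$ time units of any subcomputation contain fewer than $2^r$ nodes. Forward mode can differentiate this prefix with respect to all its leaves at once, in work $O(4^r)$ and span $O(r)$. It has no accumulation problem, since it follows the data flow of the program. Taking $r$ to be a small multiple of $\log K$ makes the extra work affordable. The accumulation and the prefix together then cost $O(r)$ span.

**Why the Overhead Does Not Compound.** The prefix is handled without a recursive call to reverse mode. Its $r$ time units can therefore be reserved for this one accumulation, and every nested accumulation is charged to different time units. What remains is to choose $r$ so that it covers *all* the accumulations that the prefix absorbs. A doubling rule does this.

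## 4 Finding and Paying for Large Sums

Fix a trace $T$.

### 4.1 Step 1: Timing the Trace

Put $\mathrm{start}(\text{root})=0$. If $x$ has children $a$ and $b$, put $\mathrm{start}(a)=\mathrm{start}(x)+1$ and

$$\mathrm{start}(b)=\begin{cases}\mathrm{start}(x)+1+\ell(a)&\text{if }x=a;b,\\ \mathrm{start}(x)+1&\text{if }x=a\parallel b.\end{cases}$$

Let $I(x)=[\mathrm{start}(x),\mathrm{start}(x)+\ell(x))$. The definitions give three facts.

- **(T1)** If $x=a;b$, then $I(x)$ consists of one unit, then $I(a)$, then $I(b)$. If $x=a\parallel b$, then $I(a)$ and $I(b)$ both lie in $I(x)$ after its first unit.
- **(T2)** If $y$ lies $j$ levels under $x$, then $I(y)\subseteq I(x)$ and $\mathrm{start}(y)\ge\mathrm{start}(x)+j$. So the subtree of $x$ has at most $\ell(x)$ levels and at most $2^{\ell(x)-1}$ leaves. In particular, $|T|<2^{\ell(T)}$.
- **(T3)** If $x=a;b$, every node under $a$ starts before $b$ starts.

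For an integer $r\ge1$, the *prefix* of $x$ of radius $r$ is

$$P(x,r)=\{\,y\text{ under }x:\ \mathrm{start}(y)<\mathrm{start}(x)+r\,\}.$$

By (T2), it is a connected tree rooted at $x$, with at most $r$ levels and fewer than $2^r$ nodes.

We also assign each edge $e=(u,v)$ a *home*. If $u$ is a leaf, the lowest common ancestor of $u$ and $v$ is a series node $a;b$, and the home is $b$. If $u$ is an input, the home is the root. In both cases $v$ is under the home. Let $K(x,r)$ be the number of edges whose home lies in $P(x,r)$.

### 4.2 Step 2: Regions

Define $r(x)$ to be the least $r\in\{1,2,4,8,\dots\}$ such that

$$K(x,r)\le16^{\,r}.\tag{3}$$

We partition the tree from the top down. The root is a *head*. The *region* of a head $x$ is $R(x)=P(x,r(x))$. Every node outside $R(x)$ whose parent is in $R(x)$ is again a head. A head *owns* the edges whose home lies in its region, and we write $K(x)=K(x,r(x))$ for their number.

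**Lemma 4.1.** *For every head $x$, the radius $r(x)$ exists, and*

$$r(x)<2\ell(x),\qquad K(x)\le16^{r(x)},\qquad 4^{r(x)}\le4+K(x).$$

*Moreover, $\sum_{x\text{ a head}}(4+K(x))\le6|T|$.*

*Proof.* An edge whose home is under $x$ ends at a leaf under $x$. By (T2) there are at most $2^{\ell(x)}$ such edges. So (3) holds whenever $r\ge\ell(x)$, and the least such power of two is below $2\ell(x)$. The second inequality is (3).

The third inequality is immediate if $r(x)=1$. Otherwise (3) fails for $r(x)/2$, so

$$K(x)\ge K(x,r(x)/2)>16^{r(x)/2}=4^{r(x)}.$$

Finally, there are at most $|T|$ heads and at most $2|T|$ edges, and each edge has one owner. ∎

We divide the edges $e=(u,v)$ owned by $x$ into three kinds, named after the direction in which cotangents travel:

- $e$ is *outgoing* if its home is $x$;
- $e$ is *internal* if its home is not $x$ and $v\in R(x)$;
- $e$ is *incoming* if its home is not $x$ and $v\notin R(x)$.

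**Lemma 4.2.** *The source of an internal or incoming edge of $x$ is a leaf of $R(x)$. Every edge with both ends in $R(x)$ is an internal edge of $x$.*

*Proof.* Let the home be $b\in R(x)$ with $b\ne x$. Then $b$ is not the root, so its parent is a series node $a;b$, and the source is under $a$. This parent is under $x$. By (T3) the source starts before $b$, so it lies in $R(x)$.

If both ends of an edge $(u,v)$ are in $R(x)$, their lowest common ancestor is under $x$. The home therefore differs from $x$ and lies on the path from $x$ to $v$. That path is contained in $R(x)$. ∎

### 4.3 Step 3: The Reverse Pass

A *plan* stores the following data:

- for each node, the head of its region and an index below $2^{r}$ that is unique within that region, where $r$ is the region's radius;
- for each head, its radius;
- for each head, separately for its incoming and outgoing edges, an array of the distinct sources, each with the array of its edges.

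Section 5.2 constructs a plan. Given one, we allocate cells $A[u]$ and $B[u]$ for each leaf, set $A[u]=g_u$, and call `back(root)`. The sums in lines 2 and 4 are balanced parallel sums.

```
back(x):                                   -- x is a head
  1. descend(x, x)
  2. for each source u of an incoming edge of x, in parallel:
         A[u] += sum of λ_e·B[v] over incoming edges e = (u,v) of x
  3. for each leaf u in R(x), in parallel:
         allocate an array δ of 2^r(x) cells
         B[u] := tangent(x, u, δ, x)
  4. for each source u of an outgoing edge of x, in parallel:
         s := sum of λ_e·B[v] over outgoing edges e = (u,v) of x
         if x is the root then output (u, s) else A[u] += s

descend(x, y):                             -- reverse order
  if y is not in R(x):  back(y)
  else if y = a ; b:    descend(x, b); descend(x, a)
  else if y = a ∥ b:    descend(x, a) ∥ descend(x, b)
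  else:                 do nothing

tangent(x, u, δ, y):                       -- forward order
  if y is not in R(x):  return 0
  else if y = a ; b:    recurse on a, then on b; return the sum
  else if y = a ∥ b:    recurse on a and b in parallel; return the sum
  else:                 δ[y] := (1 if y = u, else 0)
                              + sum of λ_e·δ[w] over internal edges e = (w,y)
                        return δ[y]·A[y]
```

The array $\delta$ is addressed by the indices in the plan. By Lemma 4.2, an edge is internal exactly when its ends are leaves with the same head. Each output pair is written to its own slot of the output array.

**Lemma 4.3.** *The reverse pass is plain. It sets $B[u]=\bar u$ for every leaf $u$, and outputs the adjoint of every input that is the source of an edge.*

*Proof.* The procedure `back` is called once for each head. The definition of `descend` gives two ordering facts.

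- **(O1)** If a head $y$ is strictly under a head $x$, then `back(y)` runs inside line 1 of `back(x)`.
- **(O2)** For a series node $a;b$, all calls of `back` on heads under $b$ finish before any call on a head under $a$ begins.

*Accesses to $A$.* Let $u$ be a leaf of $R(x)$. By Lemma 4.2, a non-internal edge with source $u$ is of one of two forms. It is an incoming edge of $x$, or it is an outgoing edge of a head $b$ whose parent is a series node $a;b$ with $u$ under $a$.

Two such heads $b$ have distinct parents on the path from the root to $u$. The lower head is under the left sibling of the higher one, so (O2) orders their calls.

Now compare one such $b$ with $x$. If $x$ is under $a$, then `back(b)` finishes before `back(x)` begins, by (O2). Otherwise $x$, being an ancestor of $u$, is a proper ancestor of $a$. Then $b$ is strictly under $x$, and (O1) applies.

Within line 2 or line 4, a single task updates $A[u]$. Hence all updates of $A[u]$ are totally ordered and precede line 3 of `back(x)`. That line is the only other place where the cell is read.

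*Accesses to $B$ and $\delta$.* The cell $B[v]$ is written once, in line 3 for the head of the region of $v$. If line 2 of `back(x)` reads it, that head is strictly under $x$. If line 4 reads it, that head is under $x$. By (O1), the write precedes the read in both cases.

Each array $\delta$ belongs to one run of `tangent`, which writes each of its cells at most once. An internal edge $(w,y)$ has $w\prec y$, so $\delta[w]$ is written before it is read. The pass is therefore race-free, and we may analyse any one serial execution of it.

*Values.* We use induction on the order in which heads reach line 3. All cells of $B$ read before line 3 of `back(x)` are correct by the induction hypothesis. At that point, each leaf $u\in R(x)$ satisfies

$$A[u]=g_u+\sum_{e=(u,v)\text{ not internal}}\lambda_e\bar v.$$

Index vectors by the leaves of $R(x)$. Let $\alpha$ be the vector of their adjoints, and let $L_{vw}$ be the total weight of the internal edges $(w,v)$. Equation (2) becomes $A=(\mathrm{Id}-L^\top)\alpha$.

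The run of `tangent` for $u$ computes a vector $\delta$ with $(\mathrm{Id}-L)\delta=\mathbf e_u$, the unit vector at $u$. It returns

$$\delta^\top A=\big((\mathrm{Id}-L)\delta\big)^\top\alpha=\bar u.$$

Finally, the outgoing edges of the root are exactly the edges from inputs. So line 4 at the root evaluates (2) for those inputs. ∎

## 5 Complexity Proof

### 5.1 The Reverse Pass

**Lemma 5.1.** *Lines 2–4 of* `back(x)` *take $O(4+K(x))$ work and $O(r(x))$ span.*

*Proof.* Write $r=r(x)$ and $K=K(x)$. Lines 2 and 4 are parallel loops of balanced sums, with at most $K$ summands in total. They take $O(1+K)$ work and $O(\log(2+K))$ span. This span is $O(r)$ because $K\le16^r$.

Line 3 finds the leaves of $R(x)$ by visiting the children of every node in parallel, in $O(r)$ span. It starts fewer than $2^r$ runs of `tangent`, each of work $O(2^r)$. The total work is $O(4^r)=O(4+K)$ by Lemma 4.1.

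It remains to bound the span of one run. Let

$$H=[\mathrm{start}(x),\mathrm{start}(x)+r).$$

For $y\in R(x)$, we claim that `tangent` at $y$ has span at most $c_0\,|I(y)\cap H|$, for a constant $c_0$. The first unit of $I(y)$ lies in $H$. It pays for the constantly many instructions at $y$, including calls on children outside the region. The children inside the region are covered by induction and (T1): their intervals are disjoint at a series node, and at a parallel node only the larger span counts. Taking $y=x$ gives span at most $c_0r$. ∎

**Proposition 5.2.** *Given a plan, the reverse pass takes $O(|T|)$ work and $O(\ell(T))$ span.*

*Proof.* Initialisation takes $O(|T|)$ work and, by (T2), $O(\ell(T))$ span. All calls of `descend` together visit each node at most twice. The remaining work is $O(\sum_x(4+K(x)))=O(|T|)$ by Lemmas 5.1 and 4.1.

For the span, let $c_1$ bound the instructions that `descend` executes for one node of a region, including the tests and calls for children outside it. By Lemma 5.1, choose $c_2$ so that the rest of `back(x)` has span at most $c_2r(x)$. Neither constant includes the cost of a recursive call of `back`. Put $C=c_1+2c_2$. We prove, by induction on the size of the subtree, that every head $x$ satisfies

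$$\mathrm{span}(\texttt{back}(x))\le C\,\ell(x).\tag{4}$$

Let $H$ be as in Lemma 5.1. Give each time unit in $H$ the price $c_1$, and each later time unit the price $C$.

Suppose that $y\notin R(x)$ has its parent in $R(x)$. Then $y$ is a head, and $I(y)$ lies entirely after $H$. By the induction hypothesis, the span of `back(y)` is at most the price of $I(y)$.

For $y\in R(x)$, an inner induction shows that the span of `descend(x, y)` is at most the price of $I(y)$. The first unit of $I(y)$ has price $c_1$ and pays for the node itself. At a series node, the children's spans add, and their intervals partition the rest of $I(y)$. At a parallel node, we take the maximum, and each child's interval lies in the rest of $I(y)$.

Now put $m=|I(x)\cap H|=\min(r(x),\ell(x))$. By Lemma 4.1, $r(x)\le2m$. Therefore

$$
\begin{aligned}
\mathrm{span}(\texttt{back}(x))&\le c_1m+C(\ell(x)-m)+c_2r(x)\\
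&\le(c_1+2c_2)\,m+C(\ell(x)-m)=C\,\ell(x).
\end{aligned}
$$

This proves (4). ∎

### 5.2 Building the Plan

**Lemma 5.3.** *A plan can be built from the shape of $T$ by plain code of work $O(|T|)$ and span $O(\ell(T))$, plus three groupings of at most $2|T|$ records each.*

*Proof.* By (T2), a top-down or bottom-up pass with constant work per node takes $O(|T|)$ work and $O(\ell(T))$ span. So does a parallel loop or prefix sum over $O(|T|)$ items.

*Numbering.* A constant number of passes compute parents, depths, subtree sizes, preorder numbers, lengths and start times. They also lay out the nodes and edges in arrays. In keys, we name an input by its address and a node by $N$ plus its preorder number.

*Homes.* We use the structure of Schieber and Vishkin [15], which answers a lowest-common-ancestor query with $O(1)$ reads and word operations. Besides parents and depths, it has three components:

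- an *inlabel* for each node, computed in constant time from its preorder number and subtree size;
- an *ascendant* word for each node, computed in constant time from its inlabel and its parent's labels;
- a table of size $O(|T|)$ giving the highest node with each inlabel.

Nodes with the same inlabel form a descending path, so each table entry has one writer. One top-down pass therefore builds the structure by plain code. A parallel loop then finds all homes.

Group the edges by home. Comparing neighbouring records finds the ends of each group. This gives, for each node, the number of edges with that home.

*Regions.* At a head $x$, try $r=1,2,4,\dots$ until (3) holds. Each trial computes $K(x,r)$ by a parallel traversal of $P(x,r)$, in $O(2^r)$ work and $O(r)$ span. By Lemma 4.1, the numbers compared fit in $O(1)$ words.

One more traversal labels the nodes of $R(x)$ with $x$ and with their indices. The head has index $1$, and the children of index $i$ have indices $2i$ and $2i+1$. This traversal continues, in parallel, at the new heads that it reaches.

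The cost at $x$ is $O(2^{r(x)})$ work and $O(r(x))$ span. The total work is $O(|T|)$ by Lemma 4.1. Along a chain $x_1,\dots,x_j$ of successive heads we have $\mathrm{start}(x_{i+1})\ge\mathrm{start}(x_i)+r(x_i)$. Hence

$$\sum_{i=1}^j r(x_i)\le\mathrm{start}(x_j)+2\ell(x_j)\le2\ell(T),$$

which bounds the span.

*Edge arrays.* Each edge can now read off its owner and kind. Group the non-internal edges by (owner, kind, source). Use a prefix sum to form an array with one descriptor per group. Group these descriptors by (owner, kind), and store the ends of each resulting segment at its owner. ∎

**Proof of Theorem 3.1.** Record the trace by Lemma 2.1, build a plan by Lemma 5.3, and run the reverse pass. Lemma 4.3 gives correctness, and inputs without edges have adjoint zero. The cost bounds follow from Lemmas 2.1 and 5.3 and Proposition 5.2, since $|T|=\Theta(M)$ and $\ell(T)=O(D)$. ∎

## 6 Implementing Grouping

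The three groupings run outside the reverse pass, so their span is *added* to $O(D)$. We pad each of them to $n=2|T|=\Theta(M)$ records. By (T2), $\log M=O(D)$.

**Corollary 6.1.** *The result and $J^\top d$ can be computed within each of the following bounds.*

| | Requirements | Work | Span |
|---|---|---|---|
| (a) | Random bits and test-and-set | $O(M)$ expected | $O(D)$ w.h.p. |
| (b) | Random bits and concurrent writes; no atomic read-modify-write | $O(M)$ w.h.p. | $O(D+\log M\log^*M)$ w.h.p. |
| (c) | Deterministic; no atomic instructions | $O(M\log M)$ | $O(D+\log M\log\log M)$ |
| (d) | Plain code; $N\le M^k$; fixed $k$ and $0<\varepsilon<1$ | $O(M)$ | $O(D+M^\varepsilon)$ |

*The constants in (d) depend on $k$ and $\varepsilon$.*

*Proof.* (a) Blelloch, Fineman, Gu and Sun [4, Theorem 1.1 and Section 4] semisort $n$ keys in $O(n)$ expected work and $O(\log n)$ span with high probability. Their model has binary forks and test-and-set, and it simulates joins with constant overhead. This also proves Corollary 3.2.

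(b) First rename the keys into $\{1,\dots,n\}$. Allocate an uninitialised table indexed by key, of size polynomial in $N+M$. Each record writes its position at its key and, after a join, reads the surviving value. Only $O(n)$ cells are touched.

Bast and Hagerup [2] group $n$ integers from this range into an array of $O(n)$ cells, with gaps. With high probability, they use $O(\log^*n)$ steps and $O(n)$ work on a randomised CRCW PRAM in which an arbitrary concurrent write succeeds. We simulate each step by a constant number of parallel loops, and remove the gaps by a prefix sum.

(c) Cole and Ramachandran [5, Theorem 1.1] sort deterministically in the binary fork-join model with $O(n\log n)$ work and $O(\log n\log\log n)$ span.

(d) Use radix sort with base $b=\lceil n^\varepsilon\rceil$. In each pass, split the array into blocks of $b$ records and count the digits of each block sequentially. A prefix sum over the counts, ordered by digit and then by block, assigns disjoint destinations. Each block then moves its records sequentially. This pass is stable and plain, with $O(n)$ work and $O(b+\log n)$ span. Keys have $O(\log M)$ bits, so a constant number of passes suffices. ∎

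**The Sequential Case.** On one processor, grouping takes deterministic linear time for any $N$. Make one stable bucket pass per key component, using a lazily initialised table [1, Exercise 2.12] and a list of the non-empty buckets. The whole algorithm then takes $O(M)$ time.

CHAD returns its gradient as a tuple of sparse trees. To obtain that format for the first-order language, also log each step that selects a component of an input node. A scalar can be reached only through its ancestors, so the logged nodes form top parts of the input trees, of total size $O(M)$. Copy these parts, with the derivatives at their leaves, using a lazily initialised table indexed by address. This takes time linear in $M$ plus the number of free variables, so we recover (1).

**Programs of Fixed Shape.** Suppose that a family of runs shares one trace shape. This holds when the input layout, the control flow, the array indices and the shape of $d$ are fixed. A plan that names nodes by preorder number can then be computed once, in advance. By Lemma 2.1 and Proposition 5.2, every gradient in the family is obtained by *plain* code with worst-case work $O(M)$ and span $O(D)$. This is a Baur–Strassen theorem for fork-join programs that needs neither randomness nor atomics.

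**What Remains Open.** We do not obtain linear work and span $O(D)$ deterministically for all programs. Consider

$$\mathrm{fold}\ (+)\ \big(\mathrm{build}\ n\ (\lambda i.\ (w\,!\,i)\cdot(x\,!\,(k\,!\,i)))\big).$$

This program has work $O(n)$ and span $O(\log n)$, and its derivative with respect to $x_j$ is $\sum_{i:k_i=j}w_i$. A deterministic form of Corollary 3.2 would thus sum $n$ values by key in linear work and logarithmic span. We know of no deterministic algorithm that does so.

## 7 Related Work

The sequential bound for reverse AD goes back to Linnainmaa [12] and, for arithmetic circuits, to Baur and Strassen [3]. Smeding and Vákár [16] prove it in Agda for CHAD, a compositional source transformation. We take our first-order language, its cost model and its sparse cotangents from that paper. Krawiec et al. [10] obtain sequential efficiency for a higher-order language by tracing. Smeding and Vákár [17] extend the dual-numbers approach to fork-join programs. They bound its work and leave guarantees on its span to later work.

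The closest earlier result is PARAD, by Kaler et al. [8]. It differentiates a scalar-valued, race-free fork-join program in $O(W)$ work and $O(S\log W)$ span. Recording a series-parallel tape, and semisorting the uses of each value to avoid races, are ideas from that work. The regions, their use of forward mode and the resulting constant span overhead are the new parts here. Sections 4 and 5 apply to any trace, including those of race-free imperative programs.

Kaltofen and Singer [9] show that all partial derivatives of an arithmetic circuit can be computed with a constant-factor increase in both size and depth. Their construction builds on the fan-out reduction of Hoover, Klawe and Pippenger [7]. It transforms a given circuit, and its output need not have a series-parallel schedule of comparable span. Running that output level by level with binary forks can lose a logarithmic factor. Our reverse pass is itself a fork-join program, and our bounds include the cost of discovering and scheduling it at run time.

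Dex [13] and Futhark [14] differentiate parallel array programs using accumulation constructs in the target language. The Futhark transformation preserves work and span up to a factor that depends on the nesting depth of the program. Our constants are uniform over programs, and we account for every addition that accumulation requires.

Computing local Jacobians inside a reverse sweep is classical, under the name preaccumulation [6]. It has also been used to shorten sequential chains of backpropagation by parallel scans, at a cost in work that depends on the width of the interfaces between stages [11, 18]. Spending polynomial work on a much smaller subproblem to save span is a familiar device in fork-join algorithms [4]. Rule (3) combines these two ideas: it selects the parts to preaccumulate so that their total cost is linear and their length pays for all the large sums.

## References

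1. A. V. Aho, J. E. Hopcroft and J. D. Ullman. *The Design and Analysis of Computer Algorithms.* Addison-Wesley, 1974.
2. H. Bast and T. Hagerup. Fast parallel space allocation, estimation, and integer sorting. *Information and Computation* 123(1):72–110, 1995.
3. W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science* 22:317–330, 1983.
4. G. E. Blelloch, J. T. Fineman, Y. Gu and Y. Sun. Optimal parallel algorithms in the binary-forking model. *SPAA*, 2020. arXiv:1903.04650.
5. R. Cole and V. Ramachandran. Resource oblivious sorting on multicores. *ACM Transactions on Parallel Computing* 3(4), 2017. arXiv:1508.01504.
6. A. Griewank and A. Walther. *Evaluating Derivatives*, second edition. SIAM, 2008.
7. H. J. Hoover, M. M. Klawe and N. J. Pippenger. Bounding fan-out in logical networks. *Journal of the ACM* 31(1):13–18, 1984.
8. T. Kaler, T. B. Schardl, B. Xie, C. E. Leiserson, J. Chen, A. Pareja and G. Kollias. PARAD: A work-efficient parallel algorithm for reverse-mode automatic differentiation. *APOCS*, 2021.
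9. E. Kaltofen and M. F. Singer. Size efficient parallel algebraic circuits for partial derivatives. *IV International Conference on Computer Algebra in Physical Research*, 1991.
10. F. Krawiec, S. Peyton Jones, N. Krishnaswami, T. Ellis, R. A. Eisenberg and A. Fitzgibbon. Provably correct, asymptotically efficient, higher-order reverse-mode automatic differentiation. *PACMPL* 6(POPL), 2022.
11. S. C. Lee and S. Abdu Jyothi. LBI: Parallel scan backpropagation via latent bounded interfaces. arXiv:2605.09204, 2026.
12. S. Linnainmaa. Taylor expansion of the accumulated rounding error. *BIT* 16(2):146–160, 1976.
13. A. Paszke et al. Getting to the point: index sets and parallelism-preserving autodiff for pointful array programming. *PACMPL* 5(ICFP), 2021.
14. R. Schenck, O. Rønning, T. Henriksen and C. E. Oancea. AD for an array language with nested parallelism. *SC*, 2022. arXiv:2202.10297.
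15. B. Schieber and U. Vishkin. On finding lowest common ancestors: simplification and parallelization. *SIAM Journal on Computing* 17(6):1253–1262, 1988.
16. T. J. Smeding and M. I. L. Vákár. Efficient CHAD. *PACMPL* 8(POPL), 2024. arXiv:2307.05738.
17. T. J. Smeding and M. I. L. Vákár. Parallel dual-numbers reverse AD. *Journal of Functional Programming*, 2025. arXiv:2207.03418.
18. S. Wang, Y. Bai and G. Pekhimenko. BPPSA: Scaling back-propagation by parallel scan algorithm. *MLSys*, 2020.
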